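# Active causal structure learning with noisy advice: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover a causal directed acyclic graph (DAG) $G^*$ on $n$ variables from its essential graph when an expert proposes a direction for every undirected edge, each proposal being wrong independently with probability $p$. Without advice, adaptive search may need $\Theta(\log n)$ times as many interventions as it takes to verify $G^*$. We ask how much noise the advice can contain and still remove this factor. Suppose that no vertex has more than $\Delta\ge3$ pairwise non-adjacent undirected neighbors. We show that the best possible factor is $\Theta(1)$, $\Theta(\sqrt{\log n})$ or $\Theta(\log n)$, according to whether $(1-2p)\ln\frac{1-p}{p}$ is above, equal to or below $\ln(\Delta-1)$. On unrestricted graphs the best factor is $\Theta(1+\log n/\log(1/p))$. We also identify the noise threshold of every hereditary graph class. Our algorithms are deterministic, run in polynomial time, always recover $G^*$, and keep the advice-free worst-case guarantee.

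## 1 Introduction

A *causal DAG* records which variables of a system directly influence which others. Observational data determines it only up to Markov equivalence, and the remaining edges must be oriented by interventions. The usual benchmark is the *verification number* $\nu_1(G^*)$: the number of single-variable interventions needed by someone who already knows $G^*$ and wants to confirm it. Choo, Shiragur and Bhattacharyya [CSB22] showed that $O(\log n\cdot\nu_1(G^*))$ adaptive interventions suffice to find $G^*$. The logarithm is necessary even on paths.

Choo, Gouleakis and Bhattacharyya [CGB23] showed that advice can reduce this overhead. Given a DAG $\tilde G$ in the equivalence class, they replace $\log n$ by $\max\{1,\log\psi\}$, where $\psi$ measures how far $\tilde G$ is from $G^*$. This is a large saving when the advice is close to the truth as a whole.

Consider instead a pairwise test, or a language model, that examines one edge at a time and is right 85% of the time. Its output has a constant fraction of wrong arcs and will usually lie outside the equivalence class. However, the arcs of a DAG in a known equivalence class are highly redundant, so the correct answers may expose the incorrect ones. This suggests a question:

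> How noisy can an expert be before searching becomes more expensive than verifying by more than a constant factor?

### 1.1 Our contributions

- **Problem formulation.** We study adaptive search with edge-by-edge advice whose errors are independent and permanent. The advice affects only the cost: the interventions alone must determine $G^*$.

- **Sharp thresholds.** We determine the optimal overhead, up to constant factors, on graphs with bounded induced stars (Theorem 4) and on all graphs (Theorem 5). For example, the 85% expert above removes the logarithm on every graph of degree at most 4, but not on every graph of degree at most 5. We then locate the threshold of every hereditary class (Theorem 7 and Corollary 8).

- **Reduction to trees.** Any essential graph can be oriented by at most $2\nu_1(G^*)$ searches for the source of an induced tree (Theorem 3). As a result, our bounds do not depend on clique sizes.

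### 1.2 Paper organization

Section 2 gives background and related work. Section 3 states the results and Section 4 develops the algorithm. Appendix A discusses the assumptions, and Appendix B contains the proofs.

## 2 Preliminaries and Related Work

We write $[G^*]$ for the Markov equivalence class of $G^*$, $\mathcal E(G^*)$ for its essential graph, and $H$ for the graph of undirected edges of $\mathcal E(G^*)$. A DAG is *moral* if any two parents of a vertex are adjacent. The graph $H$ is chordal, and the members of $[G^*]$ correspond to its moral acyclic orientations [AMP97]. An arc $u\to v$, with *tail* $u$ and *head* $v$, is a *covered edge* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

### 2.1 Ideal interventions and verifying sets

All interventions in this paper are atomic. Intervening on $v$ reveals the directions of the edges at $v$. For a vertex set $\mathcal I$, the graph $\mathcal E_{\mathcal I}(G^*)$ has as arcs all orientations implied by intervening on each vertex of $\mathcal I$.

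This graph is computable in polynomial time. It is a chain graph with chordal chain components and has no induced subgraph $a\to b-c$ [HB12]. Hence each chain component induces a moral DAG in $G^*$, and its vertices have the same parents outside the component.

The verification number $\nu_1(G^*)$ is the least size of a set $\mathcal I$ with $\mathcal E_{\mathcal I}(G^*)=G^*$.

**Theorem 1** ([CSB22]). *$\mathcal E_{\mathcal I}(G^*)=G^*$ if and only if $\mathcal I$ is a vertex cover of the covered edges of $G^*$.*

### 2.2 Noisy expert advice

**Definition 2** (Noisy advice and competitive ratio). Let $0<p<1/2$. *$p$-noisy advice* is an orientation of $H$ in which each edge disagrees with $G^*$ independently with probability $p$. A *search algorithm* receives $\mathcal E(G^*)$, $p$ and the advice. It adaptively chooses interventions $\mathcal I$ and must always end with $\mathcal E_{\mathcal I}(G^*)=G^*$. If $H$ has an edge, its *competitive ratio* is
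$$
\mathrm{CR}_p(H)=\inf_{\text{algorithms}}\ \max_{G^*}\ \frac{\mathbb E\,|\mathcal I|}{\nu_1(G^*)}.
$$
The maximum is over the equivalence class, and the algorithms may be randomized.

Throughout, we write
$$
\theta=\ln\frac{1-p}{p},\qquad \kappa=(1-2p)\,\theta .
$$
Here $\kappa$ is the Kullback–Leibler divergence between the two possible distributions of the advice on one edge. It decreases from $\infty$ to $0$ as $p$ increases.

Rounding noisy advice to a DAG $\tilde G\in[G^*]$ need not make the measure $\psi$ of [CGB23] small. That measure counts, among other vertices, the endpoints of every covered edge of $G^*$ missed by a minimum verifying set of $\tilde G$.

For an example, take $\sqrt n$ disjoint paths with $\sqrt n$ vertices each. Let the source of each path be its first or fourth vertex, uniformly and independently. Given the advice, both options have probability at least $p^3$, and no single vertex verifies both. So for fixed $p$, every rounding has $\psi=\Omega(\sqrt n)$ with high probability, and $\log\psi=\Theta(\log n)$. Our ratio on this instance is constant.

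### 2.3 Searching in trees

A moral orientation of a tree $T$ has one *source* $r$, and all edges point away from it. Its covered edges are the edges at $r$, so its verification number is 1. An intervention on $x$ reveals either that $x=r$ or which component of $T-x$ contains $r$.

We hang $T$ from a known vertex $o$, its *top*. The words *child* and *below* refer to this picture and not to $G^*$. Let $T_x$ be the set of vertices at or below $x$. Let $[x,y]$ be the path from $x$ to $y$, and $d(x,y)$ its length.

For $y\ne o$, put $X_y=\theta$ if the advice directs the edge above $y$ upwards, and $X_y=-\theta$ otherwise. Define
$$
\Lambda(x)=\sum_{y\in[o,x],\ y\neq o}X_y .
$$
Then $e^{\Lambda(x)}$ is the likelihood ratio of source $x$ against source $o$. Given $r$, the variables $X_y$ are independent, and
$$
\mathbb E X_y=\kappa\quad\text{for } y\in[o,r],\qquad\qquad \mathbb E e^{X_y}=1\quad\text{for } y\notin[o,r]. \tag{1}
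$$

### 2.4 Other related work

**Causal structure learning.** Long et al. [LPZ+23] use an expert with independent orientation errors to shrink an equivalence class, at some risk of discarding the truth. Bonilla et al. [BZS26] update a posterior over DAGs from noisy expert answers. Our concern is instead the number of interventions needed for exact recovery. Greenewald et al. [GKS+19] learn causal trees by intervening on weighted centroids, as we do. Our reduction builds on the relation between maximal cliques and their sinks used by Porwal, Srivastava and Sinha [PSS22].

**Algorithms with predictions.** Independent permanent errors have been studied for sorting [BM08] and maximum cut [CdG+24]. Dinitz and Dong [DD26a, DD26b] study tree search given a predicted target or distribution, with bounds that depend on its distance from the truth. Boczkowski et al. [BFKR21] find noise thresholds for navigating a tree whose vertices carry faulty pointers. Their searcher pays to reach the pointers and has no reliable direction queries.

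**Planted paths.** Noisy advice on a tree is a path planted in random labels. Arias-Castro et al. [ACHZ08] showed that such a path in a complete binary tree becomes detectable when the divergence per step passes $\ln 2$. Berger and Peres [BP13] relate detection on infinite trees to the branching number of Lyons [Lyo90]. The comparison of $\kappa$ with a branching rate comes from this literature, which concerns detection and has no interventions.

## 3 Results

### 3.1 A structural reduction to trees

**Theorem 3.** *Algorithm 1 orients $\mathcal E(G^*)$ completely in at most $2\nu_1(G^*)$ rounds. Each round finds, and intervenes on, the source of $G^*[T]$ for one induced tree $T$ of $H$. The trees are computed in polynomial time. They depend only on $G^*$, and not on how their sources are found.*

The last property lets us reuse the same advice in every round without biasing it.

### 3.2 Adaptive search with noisy advice

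Every upper bound below is achieved by a deterministic polynomial-time algorithm that makes $O(\log n\cdot\nu_1(G^*))$ interventions whatever the advice says.

For $\Delta\ge3$, let $p_\Delta\in(0,1/2)$ be the solution of
$$
(1-2p)\ln\frac{1-p}{p}=\ln(\Delta-1).
$$
Thus $p_3\approx0.22$, $p_4\approx0.16$ and $p_5\approx0.13$, while $p_\Delta\sim1/\Delta$ for large $\Delta$.

Let $\mathrm{CR}_p(n,\Delta)$ be the largest competitive ratio among chordal graphs with at most $n$ vertices in which no vertex has more than $\Delta$ pairwise non-adjacent neighbors. These graphs may contain arbitrarily large cliques.

**Theorem 4** (Sharp threshold). *For fixed $\Delta\ge3$ and $p$, as $n\to\infty$,*
$$
\mathrm{CR}_p(n,\Delta)=
\begin{cases}
\Theta(1)&\text{if }p<p_\Delta,\\
\Theta(\sqrt{\log n})&\text{if }p=p_\Delta,\\
\Theta(\log n)&\text{if }p>p_\Delta.
\end{cases}
$$
*Moreover, $\sup_n\mathrm{CR}_p(n,\Delta)=\Theta\big(1/(p_\Delta-p)\big)$ as $p\uparrow p_\Delta$. The lower bounds hold on trees of maximum degree $\Delta$.*

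On unrestricted graphs, the advice changes the base of the logarithm.

**Theorem 5.** *For all $n\ge2$ and $0<p<1/2$, the largest value of $\mathrm{CR}_p(H)$ over chordal graphs with at most $n$ vertices is*
$$
\Theta\!\left(1+\frac{\log n}{\log(1/p)}\right),
$$
*with absolute implied constants.*

### 3.3 The threshold of an arbitrary graph class

Large degree alone does not make search hard, since a star needs only one intervention. Difficulty comes from repeated branching that is fast relative to the distance travelled. We measure it by a pruning process.

**Definition 6** ($\alpha$-depth). Fix $\alpha>0$ and a tree $T$ with a top. Let $Q_0=V(T)$. Given $Q_k$ and any vertex $x$, let $\partial_k(x)$ consist of the vertices of $Q_k$ strictly below $x$ with no vertex of $Q_k$ strictly in between. Put
$$
g_k(x)=\sum_{u\in\partial_k(x)}e^{-\alpha d(x,u)},\qquad Q_{k+1}=\{x\in Q_k: g_k(x)\ge1\}.
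$$
The *$\alpha$-depth* $D_\alpha(T)$ is the number of nonempty sets $Q_k$, minimized over the choice of top. For a graph $H$, let $D_\alpha(H)$ be the largest $\alpha$-depth of an induced tree.

**Theorem 7.**

1. *Let $0<\alpha<\kappa$ and $\delta=\kappa-\alpha$. Every chordal graph $H$ with an edge satisfies*
$$
\mathrm{CR}_p(H)=O\Big(\big(\kappa/\delta+\log(1+1/\delta)\big)\cdot D_\alpha(H)\Big).
$$
2. *Let $\alpha>\kappa$. There is $c=c(\alpha,p)>0$ such that every tree $T$ with an edge satisfies $\mathrm{CR}_p(T)\ge c\,D_\alpha(T)$.*

A graph class is *hereditary* if it is closed under taking induced subgraphs.

**Corollary 8.** *For a hereditary class $\mathcal F$ of chordal graphs, let*
$$
\beta(\mathcal F)=\inf\{\alpha>0: D_\alpha\text{ is bounded on }\mathcal F\}\in[0,\infty].
$$
*Then $\mathrm{CR}_p$ is bounded on $\mathcal F$ if $\kappa>\beta(\mathcal F)$, and unbounded if $\kappa<\beta(\mathcal F)$.*

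For some classes, any expert who beats a coin toss is good enough.

**Corollary 9.** *If $H$ has no induced subdivision of the complete binary tree of height $t$, then $\mathrm{CR}_p(H)=O\big(t\log\frac{2}{1-2p}\big)$. This covers interval graphs ($t=3$) and claw-free chordal graphs ($t=2$). The dependence on $p$ is optimal already for paths.*

## 4 Techniques

By Theorem 1, search ends once every covered edge has been hit. At most $2\nu_1(G^*)$ vertices are tails of covered edges. We cannot name one in advance, but we can build an induced tree whose source is certain to be one.

**Algorithm 1** (Search through induced trees). Start with $S=\emptyset$. While $\mathcal E_S(G^*)$ has an undirected edge, do the following, making all choices by a fixed rule.

1. Choose a chain component $C$ of $\mathcal E_S(G^*)$ with at least two vertices. Order its vertices so that the earlier neighbors of each vertex form a clique. This is possible because $C$ is chordal.
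2. Put the first vertex in $T$. Scan the others in order, adding each one that has exactly one neighbor already in $T$.
3. Find the source of $G^*[T]$ with Algorithm 2, and add it to $S$.

It remains to find the source $r$ of a tree. Given positive vertex weights $w$, a *centroid* is a vertex whose removal leaves components of at most half the total weight. Every tree has one. Repeatedly intervening on centroids reaches $r$ within $1+\log_2(w(T)/w(r))$ steps, so the task is to choose the weights.

#### Naive attempt: Use the likelihoods

Take $w(x)=e^{\Lambda(x)}$. Every ratio $w(x)/w(r)$ then has mean 1, so $w(T)/w(r)$ has mean $|T|$. This estimate gives only the advice-free bound.

#### Tweak 1: Discount by a flow

A *flow* is a positive function $\phi$ on $V(T)$, chosen without looking at the advice, such that $\phi(x)\ge\sum_{c\text{ child of }x}\phi(c)$ for all $x$. For $\varepsilon>0$, define
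$$
w(x)=\phi(x)\exp\big(\Lambda(x)-\varepsilon\, d(o,x)\big). \tag{2}
$$
By (1), all the wrong branches leaving $[o,r]$ at $x$ now have expected total weight at most $w(x)/\varepsilon$, given $w(x)$. Along $[o,r]$, the sum $\Lambda$ gains $\kappa$ per step on average. If $\ln\phi$ loses less than that per step, the weight concentrates near $r$.

#### Tweak 2: Allow the flow to drop in a few places

A flow must drop sharply on entering most children of a vertex of large degree. However, one intervention on that vertex reveals the correct child. We therefore charge each such drop a fixed price, regardless of its size.

Call a downward path $[a,q]$ *$(\alpha,M)$-steady* if
$$
\phi(x)\le M e^{\alpha d(x,q)}\phi(q)\qquad\text{for all }x\in[a,q].
$$
The cost of the search will be proportional to the number of steady pieces needed to make up $[o,r]$.

#### Putting together

**Algorithm 2** (Source search). Start with $U=V(T)$, and repeat the following.

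1. Intervene on a centroid $x$ of $U$. Use the weights (2) in odd-numbered steps and unit weights in even-numbered steps.
2. If no edge of $T$ enters $x$, return $x$. Otherwise replace $U$ by the component of $U-x$ from which that edge comes.

**Lemma 10.** *Algorithm 2 returns $r$ after at most $2\log_2|T|+2$ interventions. Let $0\le\alpha<\kappa$, $M\ge1$, $\delta=\kappa-\alpha$ and $\varepsilon=\delta/4$. If the vertices of $[o,r]$ can be partitioned into $m$ paths that are $(\alpha,M)$-steady, then the expected number of interventions is at most*
$$
2m\Big(1+\log_2M+2\log_2(1+4/\delta)+3\kappa/\delta\Big).
$$

Our upper bounds differ only in the choice of flow. Below the threshold of Theorem 4, the flow $(\Delta-1)^{-d(o,x)}$ suffices. For Theorem 7, we build a flow that needs at most $D_\alpha(T)$ pieces wherever the source lies.

## 5 Conclusion and discussion

Advice that is wrong on a constant fraction of the edges can make search as cheap as verification, up to a constant factor. On a hereditary class, this depends on whether the evidence per edge exceeds the rate at which induced trees can keep branching.

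### 5.1 Future directions

**Individual graphs.** Theorem 7 bounds the cost on every tree from both sides, with a gap in $\alpha$. On other graphs it charges every round for the hardest induced tree. Is there an efficient algorithm within a constant factor of optimal on every essential graph?

**Larger interventions.** Algorithm 1 is sequential. Can interventions of size $k$ carry out many of its rounds at once?

**Correlated errors.** An expert who misunderstands a variable may get many of its edges wrong together. What is the threshold in that case?

## A Remark about assumptions

As in [CGB23], we assume causal sufficiency, faithfulness, ideal interventions and a correct essential graph. We do not require the advice to be acyclic or moral. Running times count operations on real numbers at unit cost.

The algorithms need only an upper bound $p$ on the error probabilities, which may differ between edges. Apart from independence, their analysis uses only that $\mathbb Ee^{X_y}\le1$ off $[o,r]$ and that inequality (3) below holds on $[o,r]$. Lowering an error probability preserves both.

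The lower bounds in Theorems 4 and 5 are not special to verification number 1. For $\nu$ disjoint copies of a tree with independent sources, the verification number is $\nu$ and the entropies in Lemma 14 add. The same bounds follow with $n/\nu$ in place of $n$.

## B Deferred proofs

### B.1 Reduction to trees

**Lemma 11.** *The set $T$ built in Algorithm 1 induces a tree. The source of $G^*[T]$ is the tail of a covered edge of $G^*$.*

*Proof.* Each vertex of $T$ after the first has exactly one earlier neighbor in $T$, so $T$ induces a tree.

No maximal clique $K$ of $C$ meets $T$ in exactly one vertex. Indeed, let $z$ be the last vertex of $K$ in the chosen order. By maximality, $K$ consists of $z$ and all its earlier neighbors. Since $|K|\ge2$, the vertex $z$ is not the first vertex of $C$. It is therefore added to $T$ precisely when $|(K\setminus\{z\})\cap T|=1$. In either case $|K\cap T|\ne1$.

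Now take parents in the moral DAG $G^*[C]$. Let $r$ be the source of $G^*[T]$, and let $F=\mathrm{Pa}(r)\cup\{r\}$. This is a clique with $F\cap T=\{r\}$, so it is not maximal.

Among the vertices of $C\setminus F$ adjacent to all of $F$, let $z$ be the first in a topological order of $G^*[C]$. Then $r\to z$, and acyclicity gives $F\subseteq\mathrm{Pa}(z)$. By morality, any further parent of $z$ would be adjacent to all of $F$, contradicting the choice of $z$. Hence $r\to z$ is covered in $G^*[C]$. Since $r$ and $z$ have the same parents outside $C$, it is covered in $G^*$. ∎

*Proof of Theorem 3.* A vertex of $S$ has no undirected edge in $\mathcal E_S(G^*)$, so different rounds find different sources. By Lemma 11, we can choose one covered edge leaving each of them.

No vertex is the head of two covered edges, because covered edges $u\to z$ and $v\to z$ would force both $u\to v$ and $v\to u$. Each vertex therefore meets at most two chosen edges. Theorem 1 now bounds the number of rounds by $2\nu_1(G^*)$.

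The loop ends with $\mathcal E_S(G^*)=G^*$, and every vertex of $S$ has been intervened on. Each tree is a polynomial-time function of $\mathcal E_S(G^*)$, and $S$ contains only the earlier sources. By induction, the trees depend only on $G^*$. ∎

By linearity of expectation, if the source search has expected cost at most $B$ for every induced tree of $H$ and every source, then $\mathrm{CR}_p(H)\le2B$.

### B.2 Source search

*Proof of Lemma 10.* The set $U$ is always a subtree containing $r$, and every second step halves its size. This gives the worst-case bound. For the expectation, it suffices to count the weighted steps and double the result.

**Step 1: Stages.** List the steady paths from the top down as $[a_1,q_1],\dots,[a_m,q_m]$, so that $q_m=r$. Assign an intervention to stage $i$ if $i$ is the least index for which no vertex of $[q_i,r]$ has previously been intervened on in this search.

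Before each intervention of stage $i$, we have
$$
[q_i,r]\subseteq U\subseteq T_{a_i}.
$$
The first inclusion holds because an intervention outside $[q_i,r]$ cannot separate any part of that path from $r$. The second is trivial for $i=1$. For $i>1$, it holds because some vertex of $[q_{i-1},r]$ other than $r$ has already been intervened on.

Fix a stage and write $a=a_i$ and $q=q_i$. Each weighted step halves $w(U)$, so the stage has at most $1+\log_2R$ weighted steps, where $R=w(T_a)/w([q,r])$.

**Step 2: Weight off the path.** Put $\Gamma=1+1/\varepsilon$, so that $\sum_{\ell\ge0}e^{-\varepsilon\ell}\le\Gamma$. Condition on the advice along $[o,r]$.

For $x\in[a,r]$, consider the vertices whose path from $o$ last meets $[o,r]$ at $x$, including $x$ itself. Those at distance $\ell$ from $x$ carry total flow at most $\phi(x)$. By (1) and (2), their expected total weight, summed over $\ell$, is at most $\Gamma w(x)$. Therefore
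$$
\mathbb E\big[R\mid\text{advice on }[o,r]\big]\le\Gamma\,\frac{w([a,r])}{w([q,r])}\le\Gamma\,\frac{w([a,q])}{w(q)}.
$$

**Step 3: Weight on the path.** Let $x_j\in[a,q]$ be at distance $j$ from $q$. Define
$$
S_j=\Lambda(q)-\Lambda(x_j),\qquad Z=\max_{0\le j\le d(a,q)}\big((\kappa-\delta/2)j-S_j\big).
$$
Since $\alpha+2\varepsilon=\kappa-\delta/2$, steadiness gives
$$
\frac{w(x_j)}{w(q)}\le Me^{(\alpha+\varepsilon)j-S_j}\le Me^{-\varepsilon j}e^{Z}.
$$
Sum over $j$ and apply Jensen's inequality to the conditional expectation in Step 2. This yields
$$
\mathbb E\ln R\le\ln M+2\ln\Gamma+\mathbb EZ .
$$

**Step 4: Bounding $Z$.** Let $X$ be one of the variables $X_y$ on $[o,r]$. Direct calculation gives
$$
\kappa=\theta\tanh(\theta/2),\qquad \mathbb Ee^{-tX}=\frac{\cosh((1-2t)\theta/2)}{\cosh(\theta/2)}.
$$
For $0\le t\le1/2$, concavity of $\tanh$ on $[0,\infty)$ implies
$$
\frac{d}{dt}\ln\mathbb Ee^{-tX}=-\theta\tanh\big((1-2t)\theta/2\big)\le-(1-2t)\kappa .
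$$
Integrating, we obtain
$$
\mathbb Ee^{-tX}\le e^{-\kappa t(1-t)}. \tag{3}
$$

Take $t=\delta/(2\kappa)\le1/2$, so that $\kappa(1-t)=\kappa-\delta/2$. By (3), the sequence $\exp\big(t((\kappa-\delta/2)j-S_j)\big)$ is a nonnegative supermartingale starting at 1. The maximal inequality gives $\Pr(Z\ge z)\le e^{-tz}$, so $\mathbb EZ\le2\kappa/\delta$. Summing over the stages and using $2/\ln2<3$ completes the proof. ∎

### B.3 The upper bound in terms of depth

Fix $\alpha>0$ and a top attaining $D_\alpha(T)$. The *rank* $\mathrm{rk}(x)$ is the largest $k$ with $x\in Q_k$. Put $f_k(x)=1$ for $x\in Q_k$, and $f_k(x)=g_k(x)$ otherwise. Then
$$
g_k(x)=e^{-\alpha}\sum_{c\text{ child of }x}f_k(c). \tag{4}
$$

**Lemma 12.**

1. *If $x\notin Q_{k+1}$, then $g_k(x)<1$.*
2. *If $x\in Q_k$, then $|T_x|\ge e^{\alpha k}$, and $T_x$ contains a subdivision of the complete binary tree of height $k$. In particular, $D_\alpha(T)\le1+(\ln|T|)/\alpha$.*

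*Proof.* We first show that $g_{k+1}(x)\le g_k(x)$, by induction from the leaves upwards. The sum $g_{k+1}(x)$ is obtained from $g_k(x)$ by multiplying the term of each $u\in\partial_k(x)\setminus Q_{k+1}$ by $g_{k+1}(u)$. By induction, this factor is at most $g_k(u)$, which is less than 1 because $u\in Q_k\setminus Q_{k+1}$.

If $x\notin Q_{k+1}$, its rank $j$ is at most $k$. Hence $g_k(x)\le g_j(x)<1$, proving the first claim.

If $x\in Q_{k+1}$, then $|\partial_k(x)|\ge e^\alpha>1$, since each term of $g_k(x)$ is at most $e^{-\alpha}$. The vertices of $\partial_k(x)$ lie in $Q_k$ and have disjoint subtrees. The second claim follows by induction on $k$. ∎

The next construction uses random resets, an idea from the fixed-share algorithm of [HW98].

**Lemma 13.** *For every $\delta>0$, one can compute in polynomial time a flow with the following property. For every $r$, the path $[o,r]$ splits into at most $D_\alpha(T)$ paths that are $(\alpha+\delta/2,\ 1+2/\delta)$-steady.*

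*Proof.* Put $\eta=1-e^{-\delta/2}$, so that $1/\eta\le1+2/\delta$. Consider a downward random walk that starts at $o$ with a counter $k=0$. At a vertex $x$ with children, it does the following.

1. With probability $\eta$, reset $k$ to 0.
2. Replace $k$ by $\max\{k,\mathrm{rk}(x)\}$.
3. Assign each child $c$ probability $e^{-\alpha}f_k(c)/f_k(x)$, read as 0 if $f_k(x)=0$. Divide the remaining probability equally among the children, and move to a child accordingly.

At step 3 we have $x\notin Q_{k+1}$. By (4) and Lemma 12, the assigned probabilities sum to at most 1, and to less than 1 when $k=\mathrm{rk}(x)$. The walk is thus well defined, and after a reset it can move to every child.

Let $\phi(x)$ be the probability that the walk visits $x$. This is a flow, and it can be computed by dynamic programming over the pairs $(x,k)$.

Cut $[o,r]$ after its last vertex of maximum rank, and repeat on the remainder. The maximum rank decreases each time, so there are at most $D_\alpha(T)$ pieces. Let $x_0,\dots,x_\ell=q$ be a final subpath of one piece, with $\ell\ge1$. Put $k_i=\max_{j\le i}\mathrm{rk}(x_j)$, and note that $k_\ell=\mathrm{rk}(q)$.

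Suppose the walk resets at $x_0$ and follows this subpath without resetting again. It then uses the counter $k_i$ when leaving $x_i$, so
$$
\frac{\phi(q)}{\phi(x_0)}\ge\eta(1-\eta)^{\ell}\prod_{i=0}^{\ell-1}e^{-\alpha}\frac{f_{k_i}(x_{i+1})}{f_{k_i}(x_i)}.
$$
All these values of $f$ are positive, because $q\in Q_{k_i}$. Also $f_{k_i}(x_{i+1})=f_{k_{i+1}}(x_{i+1})$, since both equal 1 whenever the counter increases.

The product therefore telescopes to $e^{-\alpha\ell}f_{k_\ell}(q)/f_{k_0}(x_0)=e^{-\alpha\ell}$. Hence $\phi(x_0)\le\eta^{-1}e^{(\alpha+\delta/2)\ell}\phi(q)$, as required. ∎

*Proof of Theorem 7, part 1.* In each round of Algorithm 1, use the flow of Lemma 13. Apply Lemma 10 with exponent $\alpha+\delta/2$, gap $\delta/2$ and $M=1+2/\delta$. Then apply Theorem 3. ∎

### B.4 Lower bounds

We draw the source at random and bound the average cost. It suffices to treat deterministic algorithms, since we may condition on an algorithm's random choices.

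*Proof of Theorem 7, part 2.*

**Step 1: A hard distribution.** Let $K=D_\alpha(T)-1$ and fix $v_0\in Q_K$. Given $v_i$ with $i<K$, put $k=K-i-1$. Choose $v_{i+1}=u\in\partial_k(v_i)$ with probability $e^{-\alpha d(v_i,u)}/g_k(v_i)$. Here $v_i\in Q_{k+1}$, so $g_k(v_i)\ge1$. The source is $r=v_K$.

We claim that
$$
\Pr(r\in T_x\mid v_i)\le e^{-\alpha d(v_i,x)}\qquad\text{for all }x\in T_{v_i}. \tag{5}
$$
Use downward induction on $i$. The cases $i=K$ and $x=v_i$ are trivial. If $x\in T_u$ for some $u\in\partial_k(v_i)$, the probability is at most $e^{-\alpha d(v_i,u)}e^{-\alpha d(u,x)}$ by induction. Otherwise $x\notin Q_k$, and the probability equals $e^{-\alpha d(v_i,x)}g_k(x)/g_k(v_i)$. Lemma 12 gives $g_k(x)<1$, which proves (5).

**Step 2: A block length.** A variable $X=X_y$ on $[o,r]$ is bounded and has mean $\kappa<\alpha$. Hence $\zeta=\mathbb Ee^{t(X-\alpha)}<1$ for some $t\in(0,1)$. Choose $m\ge1$ with
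$$
4^t\zeta^m/(1-\zeta)\le1/4 .
$$
This choice depends only on $\alpha$ and $p$. We will show that whenever $i+m\le K$, the algorithm intervenes in $T_{v_i}\setminus T_{v_{i+m}}$ with probability at least $1/2$.

**Step 3: A change of measure.** Condition on $v_i=v$. By Theorem 1, the algorithm must intervene on an endpoint of the edge above $r$, and both endpoints lie in $T_v$. Until it first intervenes in $T_v$, all outcomes are determined by $v$. Its first intervention $F$ in $T_v$ is therefore a function of the advice alone.

Let $\pi$ be the conditional distribution of $r$. Let $\mathbb E_0$ denote expectation over the advice generated by source $v$. For each possible value $z$ of $v_{i+m}$, define
$$
J(z)=\sum_{u\in T_z}\pi(u)\,e^{\Lambda(u)-\Lambda(v)}.
$$
For any event $A$ determined by the advice, $\Pr(v_{i+m}=z,\ A)=\mathbb E_0[J(z)\mathbf 1_A]$. Since the sets $T_z$ are disjoint,
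$$
\Pr\big(F\in T_{v_{i+m}},\ J(v_{i+m})\le\tfrac14\big)\le\tfrac14\sum_z\mathbb E_0\mathbf 1_{F\in T_z}\le\tfrac14 . \tag{6}
$$

**Step 4: The value $J(v_{i+m})$ is usually small.** Following the spine method of [LPP95], condition on $r$ and on the advice along $[v,r]$. Let $x_j$ be the vertex of this path at distance $j$ from $v$.

Group the terms of $J(v_{i+m})$ by the last vertex $x_j$ that $[v,u]$ shares with $[v,r]$. Only indices $j\ge m$ occur. By (1) and (5), the conditional mean of $J(v_{i+m})$ is at most
$$
\sum_{j=m}^{d(v,r)}e^{\Lambda(x_j)-\Lambda(v)-\alpha j}.
$$
The map $s\mapsto s^t$ is concave and subadditive, so $\mathbb E\,J(v_{i+m})^t\le\sum_{j\ge m}\zeta^j$. Markov's inequality gives $\Pr(J(v_{i+m})>1/4)\le1/4$. Together with (6), this shows that $\Pr(F\in T_{v_{i+m}})\le1/2$, as promised.

**Step 5: Summing over blocks.** The sets $T_{v_i}\setminus T_{v_{i+m}}$ for $i=0,m,2m,\dots$ are disjoint. The expected cost is therefore at least
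$$
\max\{1,\tfrac12\lfloor K/m\rfloor\}\ge D_\alpha(T)/(3m).
$$
Since the verification number is 1, the theorem follows. ∎

The critical case needs a second argument, which is sensitive to the fluctuations of $\Lambda(r)$. Write $s^+=\max\{s,0\}$.

**Lemma 14.** *Let $T$ have maximum degree at most $\Delta$, and let $r$ be uniform on a set $B$ of vertices. Every search algorithm has expected cost at least*
$$
\frac{\mathbb E\big(\ln|B|-\Lambda(r)\big)^+-1}{\ln(\Delta+1)}.
$$

*Proof.* An intervention has at most $\Delta+1$ outcomes. For each fixed advice, the sequences of outcomes form a prefix-free code for $r$. By the source coding theorem, the expected cost is at least the conditional entropy of $r$ given the advice, in nats, divided by $\ln(\Delta+1)$.

Let $W=|B|^{-1}\sum_{u\in B}e^{\Lambda(u)}$. This is the density of the advice with respect to its distribution under source $o$, so $\mathbb E[1/W]=1$.

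The posterior probability of $r$ is $e^{\Lambda(r)}/(|B|W)$. Its negative logarithm is nonnegative and equals $\ln|B|-\Lambda(r)-\ln(1/W)$. It is therefore at least
$$
\big(\ln|B|-\Lambda(r)\big)^+-\big(\ln(1/W)\big)^+\ \ge\ \big(\ln|B|-\Lambda(r)\big)^+-1/W .
$$
Taking expectations proves the lemma. ∎

Apply this to the complete $b$-ary tree of height $h$, where $b\ge2$, with $B$ its set of leaves. The tree has at most $2b^h$ vertices, and
$$
\mathrm{CR}_p(T)\ge\frac{\mathbb E(h\ln b-S_h)^+-1}{\ln(b+2)}. \tag{7}
$$
Here $S_h$ is a sum of $h$ independent variables, each equal to $\theta$ with probability $1-p$ and to $-\theta$ otherwise.

### B.5 Thresholds

*Proof of Theorem 4.* Put $b=\Delta-1$. Every induced tree has maximum degree at most $\Delta$. Hang it from a leaf, so that each vertex has at most $b$ children.

**Upper bound for $p<p_\Delta$.** Use $\phi(x)=b^{-d(o,x)}$. The whole path $[o,r]$ is $(\ln b,1)$-steady. With $\delta=\kappa-\ln b$, Lemma 10 and Theorem 3 give
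$$
\mathrm{CR}_p(n,\Delta)\le4\big(1+2\log_2(1+4/\delta)+3\kappa/\delta\big).
$$
This bound does not depend on $n$. As $p\uparrow p_\Delta$, it is $O(1/\delta)$, and $\delta=\Theta(p_\Delta-p)$.

**Upper bound for $p=p_\Delta$.** Put $h=\lceil\log_bn\rceil$, $\delta=\kappa/\sqrt h$ and $\alpha=\kappa-\delta$. Use the flow
$$
\phi(x)=\sum_{u\in T_x}e^{-\alpha d(o,u)}.
$$
Since $\kappa=\ln b$ and $n\le b^h$, every vertex $x$ satisfies
$$
1\le\sum_{u\in T_x}e^{-\alpha d(x,u)}\le\sum_{\ell<h}b^\ell e^{-\alpha\ell}+ne^{-\alpha h}\le(h+1)e^{\delta h}.
$$
Thus $[o,r]$ is $(\alpha,(h+1)e^{\delta h})$-steady. Lemma 10 gives expected cost $O(\sqrt h)$ per tree.

**Upper bound for $p>p_\Delta$.** Use the worst-case bound in Lemma 10.

**Lower bounds.** Apply (7) with $h=\lfloor\log_b(n/2)\rfloor$. If $p>p_\Delta$, then
$$
\mathbb E(h\ln b-S_h)^+\ge h(\ln b-\kappa)=\Omega(\log n).
$$

For $p$ in a small fixed neighborhood of $p_\Delta$ and any $h\ge1$, put $Y=h\kappa-S_h$. Then $\mathbb EY=0$, $\mathbb EY^2=\Theta(h)$ and $\mathbb EY^4=O(h^2)$, uniformly in $p$. By Hölder's inequality, there is $c>0$ such that
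$$
\mathbb EY^+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c\sqrt h .
$$
If $\delta=\kappa-\ln b\ge0$, it follows that $\mathbb E(h\ln b-S_h)^+\ge c\sqrt h-\delta h$.

At $\delta=0$, this gives $\Omega(\sqrt{\log n})$. For small $\delta>0$, choosing $h=\lfloor(c/(2\delta))^2\rfloor$ instead gives $\sup_n\mathrm{CR}_p(n,\Delta)=\Omega(1/\delta)$. Finally, every competitive ratio is at least 1. ∎

*Proof of Theorem 5.* For $p>1/10$, the upper bound follows from the worst-case guarantee. For $p\le1/10$, we have $\kappa\ge0.7\ln(1/p)>1$. Apply Theorem 7 with $\alpha=\kappa/2$, using $D_\alpha(H)\le1+2(\ln n)/\kappa$ from Lemma 12.

For the lower bound, put $b=\lceil p^{-2}\rceil$ and $h=\lfloor\log_b(n/2)\rfloor$. Then $\kappa\le\ln(1/p)\le\frac12\ln b$. If $h\ge1$, inequality (7) gives a ratio of at least $h/4-1$. Since $\ln b\le3\ln(1/p)$ and every ratio is at least 1, the claimed bound follows. ∎

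*Proof of Corollary 8.* If $\kappa>\beta(\mathcal F)$, then $D_\alpha$ is bounded on $\mathcal F$ for some $\alpha<\kappa$, and part 1 of Theorem 7 applies.

If $\kappa<\beta(\mathcal F)$, choose $\alpha$ strictly between them. The graphs in $\mathcal F$ then have induced trees of arbitrarily large $\alpha$-depth. These trees belong to $\mathcal F$, and part 2 applies. ∎

*Proof of Corollary 9.* A subtree of an induced tree is induced, so Lemma 12 gives $D_\alpha(H)\le t$ for all $\alpha>0$. Apply Theorem 7 with $\alpha=\kappa/2$, and use $\kappa\ge2(1-2p)^2$. The stated values of $t$ hold because the induced trees of interval graphs are caterpillars, and those of claw-free graphs are paths.

For optimality, it suffices to consider $p$ close to $1/2$, where $\kappa=\Theta((1-2p)^2)$. Take a path with $N=\lfloor1/\kappa\rfloor$ vertices and a uniformly random source. Then $\mathbb E\Lambda(r)\le\kappa N\le1$. By Lemma 14, the ratio is at least $(\ln N-2)/\ln3=\Omega\big(\log\frac{2}{1-2p}\big)$. ∎
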